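# Testing Factors in a Correlated Zoo: Inference on Sparse Risk Prices without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard high-dimensional tests of whether a factor is priced restrict the correlations among the candidate factors. This paper shows that valid inference needs no such restriction. We consider $K\to\infty$ traded factors with i.i.d. sub-Gaussian returns over $T$ periods, of which at most $S$ are priced, with $S\log K=o(\sqrt T)$. We construct a confidence interval for a risk price whose asymptotic coverage is at least nominal, uniformly over all covariance matrices, including singular ones. Its length is bounded in terms of how well the tested factor can be tracked by $q$ others, for any $q$ with $S^2\log K\ll q\ll T/\log K$. When $K>S^3$, neither the order $S^2\log K$ nor the order of the sample size can be reduced. The general procedure searches over subsets. Under a restricted eigenvalue condition and a lower bound on the tracking error, the same construction gives a polynomial-time debiased Ordered-Weighted-LASSO estimator. Neither version needs a sparse inverse covariance matrix or a correctly specified conditional mean.

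JEL classification: C12 C55 G12

Keywords: Factor Correlation, Stochastic Discount Factor, Debiased Inference, Ordered-Weighted-LASSO, Sparsity

## 1 Introduction

Many factors in the zoo are nearly linear combinations of others. Sun (2023) argues that this undermines standard selection methods, and reports that they discard even the market factor. That paper estimates risk prices with the Ordered-Weighted-LASSO (OWL) of Figueiredo and Nowak (2016), and it leaves two gaps. It provides no test, and names a debiased OWL estimator as the missing step towards a parsimonious pricing model. Its error bounds also rest on a restricted eigenvalue condition, so they deteriorate as factors become highly correlated.

This paper asks whether one can test if a factor is priced while assuming nothing about factor correlations. We work with traded factors, i.i.d. sub-Gaussian returns and $S$-sparse risk prices. Our contribution is threefold.

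First, the answer is yes when $S\log K=o(\sqrt T)$, which is the sample size condition already used for well-conditioned designs. The precision of our interval is bounded through one quantity, the error made in tracking the tested factor with about $q$ others, where $q$ is slightly larger in order than $S^2\log K$. Collinearity among the other factors is irrelevant. The tested factor may even be spanned exactly by the zoo, provided that no $q$ factors come close to spanning it. This procedure uses exhaustive search.

Second, we construct a debiased OWL estimator that runs in polynomial time. It needs a restricted eigenvalue condition and a tracking error bounded away from zero. It does not need the regression of the tested factor on the others to be sparse in any sense.

Third, we prove matching lower bounds for $K>S^3$. In particular, in a one-factor model the market's risk price is harder to estimate than that of any other factor, by a multiple of order $S\sqrt{\log K}$, for every method.

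The main idea concerns the debiasing direction. One usually estimates a column of the inverse covariance matrix, which is why that column is assumed sparse. We instead look for a portfolio that is approximately hedged against every *sparse* portfolio. A sampling argument shows that one exists whenever the tracking error is positive. It can then be learned in one pass of exponential weights through the data. Each observation is used once, so the hedge holds in the population even though the inverse covariance matrix may not be estimable.

**Related literature**

The closest asset pricing work is Feng et al. (2020), who test risk prices by the double selection method of Belloni et al. (2014). That theory uses bounded sparse eigenvalues and sparsity of a second regression. Feng et al. (2026) develop a stepwise alternative. The regression form of the pricing equation that we use goes back to Britten-Jones (1999).

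The debiased LASSO is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). The last of these dispenses with a sparse inverse covariance matrix, but keeps eigenvalue conditions and conditions on the design. Conditioning is not directly available here, because the regression error is the discount factor, which is a function of the regressors. For errors that are merely uncorrelated with the regressors, Bühlmann and van de Geer (2015) require sparsity of the second regression. Bradic et al. (2019) study approximately sparse debiasing directions. van de Geer (2019) observes that the variance can fall below the classical bound when the direction is not sparse. Cai and Guo (2017) obtain the minimax length $T^{-1/2}+S\log K/T$ for Gaussian regression with bounded eigenvalues. To our knowledge, no earlier result reaches $S\log K=o(\sqrt T)$ without eigenvalue conditions, a second sparsity assumption or a correct conditional mean.

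For fixed designs, Donoho (1994) treats linear functionals over convex sets and Cai and Low (2004) treat finite unions of them. Our fixed-design theorem contains the order of the latter's bound for sparse vectors as a special case. Our lower bounds adapt the mixtures of Collier et al. (2017) and Cai and Guo (2017).

The tools are known. The sampling argument is Maurey's (Pisier, 1981), and the existence of the hedge is a case of the dimension-free Helly theorem of Adiprasito et al. (2020). The update is the exponentiated gradient method of Kivinen and Warmuth (1997), averaged as in Juditsky et al. (2005). Deshpande et al. (2018) build debiasing weights online for a different purpose, namely adaptively collected data.

Section 2 presents the model, the estimator and the theorems. Section 3 gives examples and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

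Let $f_t\in\mathbb R^K$, $K\ge3$, be the excess returns of traded factors, with mean $\mu$ and covariance $\Sigma$. A stochastic discount factor (SDF) $1-b_c'(f_t-\mu)$ prices them if $\mu=\Sigma b_c$. Put $b^0=b_c/(1+b_c'\Sigma b_c)$. This rescaling preserves zeros, signs and ratios, and it turns the pricing equation into $\mathrm E[f_t(1-f_t'b^0)]=0$. We call $b^0$ the vector of risk prices.

This is the case $Y_t=1$ of the model

$$Y_t=f_t'b^0+\epsilon_t,\qquad \mathrm E[f_t\epsilon_t]=0,\qquad t=1,\dots,T. \tag{1}$$

Our upper bounds hold for general $Y_t$. Write $M=\mathrm E f_tf_t'$ and $\|h\|_M=(h'Mh)^{1/2}$. Let $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ be the sub-Gaussian and sub-exponential norms. A vector is $s$-sparse if it has at most $s$ non-zero entries, and $e_j$ is the $j$th unit vector.

**Assumption 1 (Random variables).** *The pairs $(Y_t,f_t)$ are i.i.d., $\|\epsilon_t\|_{\psi_2}\le L$, and $\|f_t'h\|_{\psi_2}\le L\|h\|_M$ for all $h\in\mathbb R^K$.*

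**Assumption 2 (Sparsity).** *Equation (1) holds with an $S$-sparse $b^0$, where $S\ge1$ is a known bound.*

When $Y_t=1$ we have $\mathrm E\epsilon_t^2+\|b^0\|_M^2=1$, so the condition on $\epsilon_t$ follows from the one on $f_t$ after enlarging $L$. In that case every Gaussian law for $f_t$ that obeys (1) satisfies Assumption 1 with one universal $L$, whatever its covariance.

The target is $\theta=a'b^0$ for a given $a\ne0$. Define

$$v_q=v_q(a)=\sup\{a'h:\ h\text{ is }q\text{-sparse},\ \|h\|_M\le1\},\qquad \kappa^2=\sup_{\|h\|_M\le1}\mathrm E[\epsilon_t^2(f_t'h)^2]. \tag{2}$$

For $a=e_j$, the number $1/v_q$ is the smallest root mean squared error in tracking factor $j$ by $q-1$ other factors. If $v_{2S}<\infty$, all $S$-sparse solutions of (1) give the same $\theta$.

In a homoskedastic regression, $\kappa$ is the standard deviation of the error. Then $\kappa v_q/\sqrt T$ is the largest value of the usual standard error formula over specifications with $q$ regressors. In general $\kappa$ is bounded in terms of $L$. For Gaussian returns and $Y_t=1$ we have $\kappa\le1$, because jointly Gaussian $X,\epsilon$ with $\mathrm EX\epsilon=0$ satisfy $\mathrm EX^2\epsilon^2=\mathrm EX^2\,\mathrm E\epsilon^2-2(\mathrm EX)^2(\mathrm E\epsilon)^2$.

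### 2.2 The estimator

Choose an integer $q\ge2S$ and a fraction $\rho\in(0,1/4]$. Split the sample into two blocks of length $n=\lfloor\rho T\rfloor$ and a third of length $T_3=T-2n$.

**Step 1 (Pilot).** On the first block, let $\hat b$ minimize $\sum_t(Y_t-f_t'b)^2$ over $S$-sparse $b$, and let $\hat M=n^{-1}\sum_tf_tf_t'$. Let $\tau$ be $v_q$ computed with $\hat M$ in place of $M$. If $\tau=\infty$, stop, set $\hat\theta=0$ and report the whole real line.

For each $J$ of size $\min(2S,K)$, take a $\frac12$-net in $\|\cdot\|_{\hat M}$ of the set $\{h:\operatorname{supp}h\subset J,\ \|h\|_{\hat M}\le1\}$, with at most $5^{2S}$ points. Let $\mathcal A$ consist of $\pm h/2$ for all net points $h$. Put $r=\lfloor q/(2S)\rfloor$.

**Step 2 (Hedge).** Put $\eta=1/(\tau\sqrt r)$ and $B=\rho\tau\sqrt r$. Number the second block $t=1,\dots,n$. For $g\in\mathcal A$, define recursively

$$p_t(g)\propto\exp\Big(\eta\sum_{i<t}\ell_i(g)\Big),\qquad w_t=B\sum_{g\in\mathcal A}p_t(g)\,g,\qquad \ell_t(g)=a'g-(w_t'f_t)(f_t'g), \tag{3}$$

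where each $p_t$ sums to one. Let $\hat w=n^{-1}\sum_tw_t$.

**Step 3 (Correction).** On the third block put

$$U_t=(\hat w'f_t)(Y_t-f_t'\hat b),\qquad \hat\theta=a'\hat b+\frac1{T_3}\sum_tU_t, \tag{4}$$

and let $\hat s$ be the sample standard deviation of the $U_t$.

When $Y_t=1$, the correction in (4) is the out-of-sample pricing error of the portfolio $\hat w$ under the pilot SDF.

### 2.3 Asymptotic properties

Unless stated otherwise, $c$ and $C$ denote small and large positive constants that depend only on $L$.

**Theorem 2.1 (Debiasing under arbitrary correlation).** *Let Assumptions 1 and 2 hold. Suppose that $v_q<\infty$, $q\ge2S$, $\rho\le c$ and $q\log K\le c\rho T$. There is an event determined by the first two blocks, of probability at least $1-CK^{-2}$, on which $v_q/2\le\tau\le2v_q$ and*

$$\hat\theta-\theta=\frac1{T_3}\sum_t\xi_t+\Delta,\qquad |\Delta|\le C\,\frac{v_q}{\sqrt T}\sqrt{\frac{S^2\log K}{\rho^3q}}. \tag{5}$$

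*Given the first two blocks, the $\xi_t$ are i.i.d. with mean zero. On the same event, their conditional norm and standard deviation $s$ satisfy*

$$\|\xi_t\|_{\psi_1}\le Cv_q,\qquad s\le\Big(\kappa+C\rho+C\sqrt{\frac{S\log K}{\rho T}}\Big)v_q. \tag{6}$$

Proof: see Appendix B.2.

With $\rho$ fixed at a small constant and $K\to\infty$, the theorem gives

$$\hat\theta-\theta=O_P\bigg(\frac{v_q}{\sqrt T}\Big(1+\sqrt{\frac{S^2\log K}{q}}\Big)\bigg)\qquad\text{for any }\ 2S\le q\le\frac{cT}{\log K}. \tag{7}$$

The largest $q$ yields $v_q\,(T^{-1/2}+S\log K/T)$. This is the rate of Cai and Guo (2017), with their eigenvalue bounds replaced by $v_q$. Once $q\gg S^2\log K$, the bias is negligible relative to $v_q/\sqrt T$.

**Corollary 2.1 (Confidence intervals).** *Let $K\to\infty$ and*

$$x:=\frac{S^2\log K}{q}+\frac{q\log K}{T}\to0.$$

*Take $\rho=x^{1/13}$, and let $z$ be the $1-\alpha/2$ quantile of the standard normal law. Then the interval*

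$$\hat\theta\pm\frac{z\hat s+\rho\tau}{\sqrt{T_3}} \tag{8}$$

*covers $\theta$ with probability at least $1-\alpha-o(1)$. When $v_q<\infty$, its half-length is at most $(z\kappa+o_P(1))\,v_q/\sqrt T$. Both statements are uniform over all $a\neq0$ and all laws satisfying Assumptions 1 and 2 with a given $L$.*

Proof: see Appendix B.3.

A suitable $q$ exists exactly when $S\log K=o(\sqrt T)$; one choice is $q=\lceil S\sqrt T\rceil$. The interval does not use $L$. The next result turns the estimates into a factor selection rule.

**Corollary 2.2 (Factor selection).** *Let Assumptions 1 and 2 hold with $T\ge CS^2\log K$. Take $q=2S^2$ and $\rho=c$, and compute $(\hat\theta_j,\tau_j)$ for each $a=e_j$. Select factor $j$ if $|\hat\theta_j|>C_0\tau_j\sqrt{\log K/T}$, where $C_0$ is a large constant depending only on $L$. With probability at least $1-C/K$, no factor with $b^0_j=0$ is selected, and every factor with*

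$$|b_j^0|>4C_0\,v_q(e_j)\sqrt{\log K/T}$$

*is selected.*

Proof: see Appendix B.3.

Each factor has its own threshold. Detecting one factor requires nothing of the sizes or tracking errors of the others.

### 2.4 The debiased OWL estimator

Exhaustive search enters only through the objects built in Step 1. They can be replaced when a convex pilot is accurate. Let $a=e_j$ and $J_0=\operatorname{supp}b^0$.

**Assumption 3 (Restricted eigenvalue and tracking error).** *We have $\max_iM_{ii}\le1$ and $v_q(e_j)\le\Lambda$. For some $\phi>0$, $\|h\|_M\ge\phi\|h_{J_0}\|_2$ whenever $\|h_{J_0^c}\|_1\le5\|h_{J_0}\|_1$.*

Replace Step 1 by $\mathcal A=\{\pm e_1,\dots,\pm e_K\}$, $r=q$, $\tau=1$ and the first-block estimator

$$\hat b\in\arg\min_b\ \frac1n\sum_t(Y_t-f_t'b)^2+\Omega_\omega(b),\qquad \Omega_\omega(b)=\sum_{i=1}^K\omega_i|b|_{[i]}. \tag{9}$$

Here $|b|_{[1]}\ge\dots\ge|b|_{[K]}$ are the ordered magnitudes. The weights satisfy $2\lambda\ge\omega_1\ge\dots\ge\omega_K\ge\lambda$, where $\lambda=C_\lambda\sqrt{\log K/n}$ and $C_\lambda$ is large enough in terms of $L$. For $Y_t=1$, the loss in (9) differs by a constant from the squared sample Hansen–Jagannathan distance with the factors as test assets.

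**Theorem 2.2 (Debiased OWL).** *Let Assumptions 1–3 hold, with $q\ge S^2$, $\rho\le c$ and $q\log K\le c\rho T$. Constants may now depend on $L,\phi,\Lambda$ and $C_\lambda$. For the estimator built from (9), bounds (5) and (6) hold with probability at least $1-CK^{-2}$, and Corollary 2.1 holds uniformly over laws satisfying the three assumptions.*

*Suppose also that $\mathrm E[\epsilon_t^2(f_t'h)^2]\ge\kappa_0^2\|h\|_M^2$ for all $h$ and a fixed $\kappa_0>0$. Then, in the setting of Corollary 2.1,*

$$\sqrt T\,(\hat\theta-b_j^0)/\hat s\ \Rightarrow\ N(0,1).$$

Proof: see Appendix B.4.

Steps 2 and 3 now take $O(TK)$ operations. No sparsity or $\ell_1$ bound is imposed on any column of $M^{-1}$, which need not exist.

### 2.5 Lower bounds

Call $\Sigma_1$ the *one-factor covariance*. It is the covariance of $(z_1,z_1+z_2,\dots,z_1+z_K)$ for independent $z_i$ of unit variance. Factor 1 is the market, and every other factor has a market beta of one.

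**Theorem 2.3 (Sharpness).** *Let $Y_t=1$, $a=e_1$ and $\alpha<1/2$. Let $I$ be any interval that covers $b_1^0$ with probability at least $1-\alpha$ under every non-singular Gaussian law satisfying Assumption 2. Write $|I|$ for its length.*

*(a) For every positive definite $\Sigma$, under $N(0,\Sigma)$ we have $|I|\ge(\frac12-\alpha)\,v_S/\sqrt T$ with probability at least $\frac12-\alpha$.*

*In (b) and (c), let $K\to\infty$ with $K>S^3$, and let $c$ be a universal constant.*

*(b) If $S^2\log K\le T$, there is a law in this class with covariance $\Sigma_1$, and with $v_q\le\sqrt q$ for all $q$, under which*

$$|I|\ge c\sqrt{S^2\log K/T}$$

*with probability at least $1-2\alpha-o(1)$. This holds even if the covariance is known.*

*(c) If $S\log K\le T$, there is a law in this class with identity covariance, and with $v_q\le1$ for all $q$, under which $|I|\ge cS\log K/T$ with probability at least $1-2\alpha-o(1)$.*

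Proof: see Appendix B.5.

Part (b) shows that the second term of (7) is attained in order, for all $q$ at once. Hence the length bound of Corollary 2.1 is impossible for $q=o(S^2\log K)$. Part (c) shows that length of order $v_q/\sqrt T$ is impossible when $S\log K\gg\sqrt T$.

### 2.6 The cross-sectional model

Sun (2023) states the theory for a regression of $N$ mean returns on their covariances with the factors. With that design held fixed, no learning step is needed and the factors need not be traded.

**Theorem 2.4 (Fixed design).** *Let $\mu_R=Xb^0+\epsilon$, where $X$ is any $N\times K$ matrix, $b^0$ is $S$-sparse and $\epsilon\sim N(0,\sigma^2I_N)$. Let $q=2Sr$ for an integer $r\ge1$. Define $v_q$ by (2) with $M=X'X$ and suppose it is finite. Let $\hat b$ be the $S$-sparse least squares estimator. There is a non-random $w\in\mathbb R^N$, not depending on $b^0$, with $\|w\|_2\le v_q$ and*

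$$a'\hat b+w'(\mu_R-X\hat b)-a'b^0=w'\epsilon+\Delta,$$

*where $|\Delta|\le12\,\sigma v_q\sqrt{S^2\log K/q}$ with probability at least $1-K^{-2}$.*

Proof: see Appendix B.6.

The case $r=1$ gives the familiar order $\sigma v_{2S}\sqrt{S\log K}$. Taking $r$ of order $S\log K$ removes the factor $\sqrt{S\log K}$ on every design, at the cost of replacing $v_{2S}$ by $v_q$.

## 3 Examples

We take Gaussian returns, so $\kappa\le1$. Since $M-\Sigma$ is positive semi-definite, $v_q$ is at most its value computed with $\Sigma$.

**Near duplicates.** Suppose factor $j$ has residual standard deviation $d>0$ after regression on the rest of the zoo. Then $v_q(e_j)\le1/d$, and (8) has half-length at most $(z+o_P(1))/(d\sqrt T)$. The rest of the zoo may contain any number of exact or near duplicates, priced or not, so its sparse eigenvalues may vanish. If factor $j$ itself has exact duplicates, the same bound holds for the sum of their risk prices, with $d$ computed against the factors outside the group.

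**A market spanned by the zoo.** Let factors $2,\dots,K$ be independent with unit variance, and let the market be their sum divided by $\sqrt{K-1}$. Its variance inflation factor is infinite, and its alpha in a spanning regression is identically zero. Yet

$$v_q(e_1)^2\le\Big(1-\frac{q-1}{K-1}\Big)^{-1}\qquad(q<K).$$

If $q=o(K)$ in Corollary 2.1, the half-length is at most $(z+o_P(1))/\sqrt T$. This is the same bound as for a market independent of all other factors.

**A market that drives the zoo.** Under $\Sigma_1$ we have $v_q(e_j)\le1$ for $j\ge2$. When $S\log K=o(\sqrt T)$, those risk prices are therefore estimated at rate $T^{-1/2}$. If also $K>S^3$, then (7) with $q=2S$ and Theorem 2.3(b) show that the minimax rate for the market is $S\sqrt{\log K/T}$. The reason is that $S$ factors, each with a risk price too small to detect, can jointly account for a market premium of that size. In this model, the difficulty of detecting the market's risk price is shared by all methods.

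## 4 Conclusion

For traded factors with i.i.d. sub-Gaussian returns and sparse risk prices, valid inference needs no restriction on correlations when $S\log K=o(\sqrt T)$. Correlation enters our length bound only through the error in tracking the tested factor by slightly more than $S^2\log K$ others, and that order cannot be reduced in general. Under Assumption 3, the same correction debiases the OWL estimator in polynomial time.

Several limits remain. The fully general procedure is exponential in $q$. Removing the search may be hard, since the LASSO needs a compatibility condition for fast prediction rates (Bellec, 2018) and convex separable penalties fail on some designs (Zhang et al., 2017). For a given covariance, our bounds place the difficulty between $v_S$ and $v_q$ without locating it exactly. We have not treated serial dependence, heavy tails or approximate sparsity, and the tuning of $\rho$ was chosen for the proofs rather than for small samples.

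## Appendix

## A Why a hedge exists

By (2), the inequality $a'h\le v_q\|h\|_M$ holds for $q$-sparse $h$. It extends, with a small error, to convex combinations of arbitrarily many sparse portfolios.

**Lemma 1 (Maurey's argument).** *Let $\mathcal A$ be a set of $k$-sparse vectors with $\|g\|_M\le1$. Let $r\ge1$ be an integer with $rk\le q$, and let $v_q<\infty$. Then every $h\in\operatorname{conv}\mathcal A$ satisfies*

$$a'h\le v_q\big(\|h\|_M+r^{-1/2}\big).$$

*Proof.* Write $h$ as the mean of a finitely supported law on $\mathcal A$, and let $\bar g$ be the average of $r$ independent draws from it. Then $\bar g$ is $q$-sparse and $\mathrm E\|\bar g\|_M^2\le\|h\|_M^2+1/r$. Hence $a'h=\mathrm E\,a'\bar g\le v_q\,\mathrm E\|\bar g\|_M$, and the claim follows. □

By the minimax theorem, there is then a $w$ with $\|w\|_M\le v_q$ and $(a-Mw)'g\le v_q/\sqrt r$ for all $g\in\mathcal A$. Lemma 2 shows that (3) finds a comparable portfolio without knowing $M$.

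## B Proof of theorems

We use the following standard facts (Vershynin, 2018, Chapters 2 and 4).

- $\|XZ\|_{\psi_1}\le\|X\|_{\psi_2}\|Z\|_{\psi_2}$.
- A centered $X$ satisfies $\mathrm Ee^{uX}\le\exp(Cu^2\|X\|_{\psi_1}^2)$ whenever $|u|\,\|X\|_{\psi_1}\le c$. This yields Bernstein's inequality.
- A Euclidean unit ball or sphere in $\mathbb R^d$ has a $\delta$-net with at most $(1+2/\delta)^d$ points.
- The largest absolute value of a linear form is at most twice its maximum over a $\frac12$-net. The same holds for a quadratic form and a $\frac14$-net.

### B.1 Learning the hedge

**Lemma 2.** *Let Assumption 1 hold. Let $\mathcal A=-\mathcal A$ be a finite non-random set that, together with $r$, satisfies the conditions of Lemma 1. Write $v=v_q$. Let $\tau$ be non-random with $1/\Lambda\le\tau/v\le\Lambda$, and let $n\ge r\log|\mathcal A|$. If $\rho\le c$, then with probability at least $1-2e^{-n/r}$,*

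$$\|\hat w\|_M\le(1+C\rho)v,\qquad \beta:=\max_{g\in\mathcal A}|(a-M\hat w)'g|\le\frac{Cv}{\rho\sqrt r}.$$

*The constants depend only on $L$ and $\Lambda$.*

*Proof.* Let $\mathrm E_{t-1}$ denote expectation given the observations before $t$. These determine $p_t$ and $w_t$, so

$$\bar\ell_t(g):=\mathrm E_{t-1}\ell_t(g)=(a-Mw_t)'g.$$

The conditional $\psi_1$ norm of $\ell_t(g)-\bar\ell_t(g)$ is at most $C\|w_t\|_M$. Also $\eta\|w_t\|_M\le\eta B=\rho$. Therefore, for $\rho\le c$,

$$\mathrm E_{t-1}\exp\big(\pm\eta(\ell_t(g)-\bar\ell_t(g))\big)\le\exp\big(C_1\eta^2\|w_t\|_M^2\big). \tag{B.1}$$

Next, $|\bar\ell_t(g)|\le v+\|w_t\|_M$ and $\sum_gp_t(g)\bar\ell_t(g)=(a-Mw_t)'w_t/B$. Apply (B.1), and then Hoeffding's lemma under the law $p_t$. This gives $\mathrm E_{t-1}\sum_gp_t(g)e^{\eta\ell_t(g)}\le e^{d_t}$, where

$$d_t=\frac\eta B(a-Mw_t)'w_t+(C_1+1)\eta^2\big(v^2+\|w_t\|_M^2\big).$$

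Consider the processes

$$W_t=\sum_g\exp\sum_{i\le t}\big(\eta\ell_i(g)-d_i\big),\qquad W_t^*=\sum_g\exp\sum_{i\le t}\big(\eta\bar\ell_i(g)-\eta\ell_i(g)-C_1\eta^2\|w_i\|_M^2\big).$$

By the definition of $p_t$, we have $W_t/W_{t-1}=e^{-d_t}\sum_gp_t(g)e^{\eta\ell_t(g)}$, so $W_t$ is a supermartingale. By (B.1), so is $W_t^*$. Both are non-negative and start at $|\mathcal A|\le e^{n/r}$. Markov's inequality shows that, with probability at least $1-2e^{-n/r}$, both are at most $e^{2n/r}$ at time $n$. We work on this event.

Put $V=n^{-1}\sum_t\|w_t\|_M^2$. For each $g$, multiply the $g$th terms of $W_n$ and $W_n^*$ and take logarithms. The realized values $\ell_t(g)$ cancel. By linearity, $\sum_t\bar\ell_t(g)=n(a-M\hat w)'g$. Hence

$$\eta n\,(a-M\hat w)'g\le\frac{4n}r+\frac{\eta n}B(a'\hat w-V)+C_2\eta^2n(v^2+V).$$

Maximize over the symmetric set $\mathcal A$ and multiply by $B/(\eta n)$. Since $\eta B=\rho$ and $B/(\eta r)=\rho\tau^2$,

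$$B\beta+V\le a'\hat w+4\rho\tau^2+C_2\rho(v^2+V).$$

Now $\hat w/B\in\operatorname{conv}\mathcal A$ and $\|\hat w\|_M\le\sqrt V$. Lemma 1 therefore gives $a'\hat w\le v\sqrt V+\rho\tau v$. Consequently

$$B\beta+(1-C_2\rho)V\le v\sqrt V+C_3\rho v^2. \tag{B.2}$$

Take $c\le1/(2C_2)$. If $\sqrt V\ge v$, dividing (B.2) by $\sqrt V$ gives $(1-C_2\rho)\sqrt V\le(1+C_3\rho)v$. So in every case $\|\hat w\|_M\le\sqrt V\le(1+C\rho)v$. Returning to (B.2), we get $B\beta\le Cv^2$. Since $B\ge\rho v\sqrt r/\Lambda$, the bound on $\beta$ follows. □

### B.2 Proof of Theorem 2.1

*First block.* With probability at least $1-CK^{-2}$,

$$\tfrac12\|h\|_M\le\|h\|_{\hat M}\le2\|h\|_M\quad\text{for all $q$-sparse }h, \tag{B.3}$$

$$\Big|\frac1n\sum_t\epsilon_tf_t'h\Big|\le C\sqrt{\frac{S\log K}n}\,\|h\|_M\quad\text{for all $2S$-sparse }h. \tag{B.4}$$

To see this, note that $f_t$ is almost surely orthogonal to the kernel of $M$, so on each support we may work modulo that kernel. For fixed $h$ with $\|h\|_M=1$, the variables $(f_t'h)^2-1$ and $\epsilon_tf_t'h$ are centered with $\psi_1$ norm at most $C$. Apply Bernstein's inequality and a union bound over supports and nets. Then (B.3) fails with probability at most $2(9K)^qe^{-c'n}$. For $u\le1$, the supremum in (B.4) over $\|h\|_M=1$ exceeds $u$ with probability at most $2(5K)^{2S}e^{-c'nu^2}$. Take $u=C\sqrt{S\log K/n}$. Both bounds are at most $2K^{-2}$, because $n\ge\rho T/2\ge q\log K/(2c)$. This step does not use $v_q<\infty$.

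Condition on a first block satisfying (B.3) and (B.4). Then $v_q/2\le\tau\le2v_q$, and every $g\in\mathcal A$ has $\|g\|_M\le1$. Put $\hat h=\hat b-b^0$, which is $2S$-sparse. Optimality of $\hat b$ gives $\|\hat h\|_{\hat M}^2\le2n^{-1}\sum_t\epsilon_tf_t'\hat h$. Hence

$$\|\hat h\|_M\le C\sqrt{S\log K/n}\le1. \tag{B.5}$$

*Second block.* We have $\log|\mathcal A|\le\log2+2S\log(5K)\le6S\log K$, while $n/r\ge2Sn/q\ge S\log K/c$. For small $c$, Lemma 2 therefore applies with $k=2S$ and $\Lambda=2$, and it fails with probability at most $2K^{-2}$.

The linear form $h\mapsto(a-M\hat w)'h$ is bounded on each ball used in Step 1, by (B.3) and $v_q<\infty$. Its absolute value is at most $2\beta$ on the net, hence at most $4\beta$ on the ball. So $\Delta:=(a-M\hat w)'\hat h$ satisfies

$$|\Delta|\le4\beta\|\hat h\|_{\hat M}\le8\beta\|\hat h\|_M\le\frac{Cv_q}{\rho\sqrt r}\sqrt{\frac{S\log K}n}.$$

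Since $r\ge q/(4S)$ and $n\ge\rho T/2$, this is the bound in (5).

*Third block.* Condition on the first two blocks. The variables $U_t=(\hat w'f_t)(\epsilon_t-f_t'\hat h)$ are i.i.d., with mean $-\hat w'M\hat h$ by (1). Setting $\xi_t=U_t+\hat w'M\hat h$ gives the identity in (5). Finally,

$$\|U_t\|_{\psi_1}\le L^2\|\hat w\|_M(1+\|\hat h\|_M),\qquad s\le(\mathrm EU_t^2)^{1/2}\le\|\hat w\|_M(\kappa+C\|\hat h\|_M).$$

With Lemma 2, (B.5) and $\kappa\le C$, these prove (6). □

### B.3 Proof of Corollaries 2.1 and 2.2

*Corollary 2.1.* The conditions on $q$ and $\rho$ in Theorem 2.1 hold eventually, since $q/S^2\to\infty$ and $q\log K/(\rho T)\le\rho^{12}$. If $v_q=\infty$, then (B.3) gives $\tau=\infty$, and the interval is the real line.

Otherwise, condition on first two blocks that lie in the event of Theorem 2.1. By (5), $\sqrt T|\Delta|\le C\rho^5v_q$. The fourth moment of $\xi_t$ is at most $Cv_q^4$, and $1/T\le x=\rho^{13}$. Hence

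$$|\hat s-s|\le|\hat s^2-s^2|^{1/2}=O_P(v_qT^{-1/4})=o_P(\rho v_q).$$

Both errors are negligible against $\rho\tau$. Outside an event of probability $o(1)$, non-coverage therefore implies

$$\Big|T_3^{-1/2}\sum_t\xi_t\Big|>zs+\rho\tau/2.$$

If $s\ge\rho^2v_q$, the Berry–Esseen theorem bounds the probability of this by $\alpha+C\rho^{-6}T^{-1/2}\le\alpha+C\sqrt\rho$. If $s<\rho^2v_q$, Chebyshev's inequality bounds it by $C\rho^2$. This proves coverage. The length bound follows from (6), $\tau\le Cv_q$ and $T_3/T\to1$. All bounds depend on the law only through $L$.

*Corollary 2.2.* For $q=2S^2$ and fixed $\rho$, (5) gives $|\Delta|\le Cv_q\sqrt{\log K/T}$. Bernstein's inequality gives the same bound for the average of the $\xi_t$, with probability at least $1-2K^{-2}$. A union bound shows that, with probability at least $1-C/K$,

$$|\hat\theta_j-b_j^0|\le C_0\tau_j\sqrt{\log K/T}\quad\text{and}\quad\tau_j\le2v_q(e_j)$$

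for all $j$ with $v_q(e_j)<\infty$, while $\tau_j=\infty$ for all other $j$. Both claims follow. □

### B.4 Proof of Theorem 2.2

By Bernstein's inequality, with probability at least $1-CK^{-2}$ the first block satisfies

$$\Big\|\frac1n\sum_t\epsilon_tf_t\Big\|_\infty\le\frac\lambda4,\qquad \max_{i,l}|\hat M_{il}-M_{il}|\le C\sqrt{\frac{\log K}n}.$$

Put $\hat h=\hat b-b^0$. The function $\Omega_\omega-\lambda\|\cdot\|_1$ is non-decreasing in each magnitude, so $\Omega_\omega(\hat b)\ge\Omega_\omega(\hat b_{J_0})+\lambda\|\hat h_{J_0^c}\|_1$. The triangle inequality gives $\Omega_\omega(b^0)-\Omega_\omega(\hat b_{J_0})\le2\lambda\|\hat h_{J_0}\|_1$. Optimality in (9) thus yields

$$\|\hat h\|_{\hat M}^2\le\tfrac\lambda2\|\hat h\|_1+\Omega_\omega(b^0)-\Omega_\omega(\hat b)\le\tfrac{5\lambda}2\|\hat h_{J_0}\|_1-\tfrac\lambda2\|\hat h_{J_0^c}\|_1.$$

So $\hat h$ lies in the cone of Assumption 3, and $\|\hat h\|_1\le6\|\hat h_{J_0}\|_1\le6\sqrt S\|\hat h\|_M/\phi$. Since $S^2\log K\le2cn$, the entrywise bound on $\hat M-M$ gives $\|\hat h\|_{\hat M}^2\ge\|\hat h\|_M^2/2$. Therefore

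$$\|\hat h\|_M\le5\lambda\sqrt S/\phi,\qquad\|\hat h\|_1\le30\lambda S/\phi^2.$$

Because $M_{jj}\le1$, we have $1\le v_q\le\Lambda$. Lemma 2 applies with $k=1$, $r=q$ and $\tau=1$, and fails with probability at most $2K^{-2}$. It gives

$$|\Delta|\le\beta\|\hat h\|_1\le\frac{Cv_q}{\rho\sqrt q}\,S\sqrt{\frac{\log K}n}.$$

This is (5). The third-block argument is unchanged, and so is the proof of Corollary 2.1, which needs only that $\tau/v_q$ is bounded above and below.

For the last claim, $1/q\le x=\rho^{13}$ implies $\beta\to0$. Also $\|\hat w\|_M\ge\hat w'Me_j\ge1-\beta$. Since $\|\hat h\|_M\to0$ and $\hat w'f_t\epsilon_t$ has mean zero, we get $s\ge\kappa_0-o(1)$. The Berry–Esseen theorem, $\hat s-s=o_P(1)$ and $\sqrt T\Delta\to0$ give the normal limit. □

### B.5 Proof of Theorem 2.3

Let $P$ be the law of the sample at a parameter with $b_1^0=\theta_0$. Let $Q$ be a mixture of such laws, all with $b_1^0=\theta_1$. Under $P$, the interval contains both values with probability at least $1-2\alpha-\mathrm{TV}(P,Q)$. We use this in each part.

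*(a)* Put $u=1-2\alpha$. Choose an $S$-sparse $h$ with $h'\Sigma h=u^2/T$ and $h_1=uv_S/\sqrt T$. Compare $N(0,\Sigma)$ with $N(\Sigma h,\Sigma)$. The second law has $b_1^0=h_1/(1+u^2/T)\ge h_1/2$. The Kullback–Leibler divergence between the samples is $u^2/2$, so Pinsker's inequality gives $\mathrm{TV}\le u/2$. This proves (a).

For (b) and (c), put $p=K-1$ and $\gamma^2=\log p/(24T)$. Let $\delta\in\mathbb R^p$ equal $\gamma$ on a uniformly random set of size $S$ and zero elsewhere. Let $\tilde\delta$ be an independent copy. The overlap of the two sets is hypergeometric, and its moment generating function is at most the binomial one (Hoeffding, 1963). Since $S^3\le p$,

$$\mathrm E\exp(4T\delta'\tilde\delta)\le\Big(1+\frac Sp\,p^{1/6}\Big)^S\le\exp(p^{-1/6})\to1. \tag{B.6}$$

If $\mathcal L_\delta$ is the likelihood ratio of one observation relative to $P$, then $1+\chi^2(Q,P)=\mathrm E_{\delta,\tilde\delta}(\mathrm E_P\mathcal L_\delta\mathcal L_{\tilde\delta})^T$. So $\mathrm{TV}(P,Q)\to0$ as soon as $\mathrm E_P\mathcal L_\delta\mathcal L_{\tilde\delta}\le e^{4\delta'\tilde\delta}$.

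*(b)* We have $h'\Sigma_1h=(\sum_ih_i)^2+\sum_{i\ge2}h_i^2$. Writing $h_1=\sum_ih_i-\sum_{i\ge2}h_i$ and applying the Cauchy–Schwarz inequality gives $v_q\le\sqrt q$.

Observing the factors is equivalent to observing the $z_i$. Under $\mu=\Sigma_1b_c$, their means are $\mathrm Ez_1=\sum_ib_{c,i}$ and $\mathrm Ez_i=b_{c,i}$ for $i\ge2$. Let $P$ have $b_c=S\gamma e_1$, and let $Q$ mix over $b_c=(0,\delta')'$. The law of $z_1$ is the same throughout, and $\mathrm E_P\mathcal L_\delta\mathcal L_{\tilde\delta}=e^{\delta'\tilde\delta}$. Under $Q$ we have $b_1^0=0$. Under $P$ we have $b_1^0=S\gamma/(1+S^2\gamma^2)\ge S\gamma/2$. This proves (b).

*(c)* Put $d=S\gamma^2\le1/24$. Let $P$ correspond to $N(de_1,I_K)$, so that $b_1^0=d/(1+d^2)\ge d/2$ and $v_q\le1$. Let $Q$ mix over the Gaussian laws with

$$\mu_\delta=\begin{pmatrix}d\\ \delta\end{pmatrix},\qquad \Sigma_\delta=\begin{pmatrix}1&\delta'\\ \delta&I_p\end{pmatrix}.$$

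These are non-singular because $\|\delta\|_2^2=d<1$. Since $\mu_\delta=\Sigma_\delta(0,\delta')'$, they have $S$-sparse risk prices with $b_1^0=0$.

The first factor $F$ has law $N(d,1)$ in every case. Put $u=1+F-d\sim N(1,1)$. Given $F$, the remaining factors $Z$ have law $N(0,I_p)$ under $P$, and $N(u\delta,I_p-\delta\delta')$ at $\delta$. Let $H_i$ be the orthonormal Hermite polynomials. Mehler's formula gives

$$\mathcal L_\delta=\sum_{i\ge0}d^{i/2}H_i(u)H_i(\delta'Z/\sqrt d).$$

Put $y=\delta'\tilde\delta\in[0,d]$. Orthogonality and a second use of Mehler's formula give

$$\mathrm E_P[\mathcal L_\delta\mathcal L_{\tilde\delta}\mid F]=\sum_{i\ge0}y^iH_i(u)^2=(1-y^2)^{-1/2}\exp\Big(\frac{yu^2}{1+y}\Big).$$

Integrating over $u$ yields $(1-y)^{-1}\exp\{y/(1-y)\}\le e^{4y}$. With (B.6), this proves (c). □

### B.6 Proof of Theorem 2.4

Let $\mathcal A$ be the set of $2S$-sparse $g$ with $\|Xg\|_2\le1$. Sion's minimax theorem and Lemma 1 give

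$$\min_{\|w\|_2\le v_q}\ \sup_{h\in\operatorname{conv}\mathcal A}(a'h-w'Xh)=\sup_{h\in\operatorname{conv}\mathcal A}\big(a'h-v_q\|Xh\|_2\big)\le\frac{v_q}{\sqrt r}.$$

Take a minimizing $w$ and put $\hat h=\hat b-b^0$. The stated identity holds with $\Delta=(a-X'w)'\hat h$. By symmetry and scaling, $|\Delta|\le v_q\|X\hat h\|_2/\sqrt r$.

Let $P_J$ project onto the columns indexed by $J$. Optimality of $\hat b$ gives $\|X\hat h\|_2\le2\max_J\|P_J\epsilon\|_2$, over the at most $K^{2S}$ sets of size $\min(2S,K)$. By Gaussian concentration and a union bound, this maximum is at most $\sigma(\sqrt{2S}+\sqrt{8S\log K})$ with probability at least $1-K^{-2S}$. Substituting $r=q/(2S)$ and using $K\ge3$ gives the constant 12. □
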